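\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\begin{center}
{\bf\large On the Worst-Case Cost of Myopia in the Multi-Period Portfolio Choice Problem under Return Predictability}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how much an investor can lose by optimizing one period at a time. Time is discrete, the interest rate is deterministic, and the value of a strategy is its certainty equivalent in excess of the riskless investment, taken on the logarithmic scale for a power utility. For a power utility with relative risk aversion $\gamma>1$, without short sales or borrowing, the myopic portfolio earns at least the fraction $1/\gamma$ of the optimal value, whatever the return process and the horizon. If the log returns and the shocks to the predictable variables are conditionally jointly normal, with canonical correlations at most $\rho$, the fraction rises to $1-(1-1/\gamma)\rho^2$. For an exponential utility it equals $1-\rho^2$ under the same assumption on the simple returns. No rule that looks a fixed number of periods ahead has a better guarantee. The proofs rest on a one-period inequality, which characterizes the guarantee in every class of models containing arbitrarily favourable ones. Furthermore, for the power utility each round of policy iteration removes at least the fraction $1/\gamma$ of the remaining loss, again for every return process and horizon.
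\end{abstract}

\section{Introduction}

One of the oldest questions of multi-period portfolio theory is whether a long-term investor may act as a sequence of short-term investors. Mossin (1968) called such behaviour myopic and studied when it is optimal. Hakansson (1971) showed that for general serially dependent returns only the logarithmic utility has this property. Merton (1973) identified what the myopic investor misses, namely a hedge against changes in the investment opportunities.

The importance of this hedge has been assessed model by model. Campbell and Viceira (1999) find that ignoring it can be very costly, whereas Ang and Bekaert (2002) find negligible hedging demands. Larsen and Munk (2012) compute the losses in several diffusion models, and Haugh et al.\ (2006) bound them numerically by duality. Recently, Eccles and Lee (2026) reported that in their baseline model the myopic portfolio gives up a few percent of the optimal certainty equivalent gain. Such computations do not tell how large this share can be in another model.

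Exact solutions in discrete time are rare. Bodnar et al.\ (2012) study an exponential utility with vector autoregressive (VAR) returns and arrive at a striking conclusion: the optimal weights involve the covariance matrices of the next two periods only. Dolinsky and Zuk (2023) solve the problem for an arbitrary Gaussian price process of one asset. The two-period property raises the hope that a short look-ahead can replace dynamic programming. It holds when the returns follow a VAR(1) process by themselves, but the formula given for additional predictable variables is not correct (see Section 3). So what can be guaranteed to an investor who sees only the near future?

In the present paper we answer this question. Let $\hat C$ and $C^*$ be the certainty equivalents of the myopic and of the optimal strategy in excess of the riskless investment, on the logarithmic scale for a power utility. The interest rate is deterministic. For a power utility with relative risk aversion $\gamma>1$, without short sales or borrowing, we prove that
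\begin{equation}\label{main}
\hat C\ \ge\ \Big(1-\Big(1-\frac1\gamma\Big)\rho^2\Big)\,C^* .
\end{equation}
Here the log returns and the shocks to the predictable variables are conditionally jointly normal, and $\rho$ bounds their canonical correlations. The conditional means and covariance matrices may be arbitrary functions of the whole history of these shocks. With $\rho=1$ the inequality holds without any distributional assumption. With $1/\gamma=0$ it holds for an exponential utility and conditionally normal simple returns. The constant does not depend on the horizon, the number of assets or the persistence of the predictors, and no fixed look-ahead improves it. Thus, in the worst case, a long but fixed look-ahead is worth no more than a single period.

The closest earlier results concern continuous time. For diffusions with one factor, Zariphopoulou (2001) and Tehranchi (2004) express the optimal value as a distorted expectation, and the exponent of the distortion is the constant in (\ref{main}). Tehranchi's proof uses H\"older-type inequalities for correlated Brownian motions. Frei and Schweizer (2008) obtain bounds for the exponential utility under stochastic correlation. In those unconstrained diffusion models the analogue of (\ref{main}) can be deduced from the distortion formula by Jensen's inequality, and we do not claim that case. In discrete time the formula is not available, since portfolios of lognormal assets are not lognormal and the constraints bind. To our knowledge, the discrete-time guarantees, their characterization and their optimality among rules with a fixed look-ahead are new. So is the horizon-free rate that we obtain for policy iteration.

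The paper proceeds as follows. Section 2 contains the results. Theorem 1 reduces the guarantee to a one-period inequality, Theorem 2 provides the constants, and Theorem 3 shows that they are the best possible. Policy iteration is treated in Theorem 4 and intermediate consumption in Corollary 1. In Section 3 we evaluate the bounds and return to the VAR model. Section 4 summarizes.

\section{Multi-Period Portfolio Problem for a Myopic Investor}

There are $k$ risky assets with gross returns $R_{t,i}$ and a riskless asset with deterministic gross return $R_{f,t}>0$. Let $X_t$ be the vector with components $R_{t,i}/R_{f,t}-1$. If $\pi_t$ denotes the portfolio weights, the wealth satisfies
\[
W_t=W_{t-1}R_{f,t}\,(1+\pi_{t-1}'X_t),\qquad t=1,\dots,T .
\]
Let $W_T^\circ=W_0\prod_{t=1}^TR_{f,t}$ be the final wealth of the riskless investment. We treat two utility functions in a common notation.

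For the \emph{power utility} $U(W)=-W^{1-\gamma}$, $\gamma>1$, we assume that the gross returns are positive and set
\[
w_t=\pi_t,\qquad a=\gamma-1,\qquad g(w,x)=\log(1+w'x).
\]
The portfolios belong to a closed convex set $\cW\subset\{w\ge0:\sum_iw_i\le1\}$ with $0\in\cW$. Then $\sum_tg(w_{t-1},X_t)=\log(W_T/W_T^\circ)$.

For the \emph{exponential utility} $U(W)=-e^{-\alpha W}$, $\alpha>0$, we set
\[
w_t=\pi_tW_t\prod_{s>t}R_{f,s},\qquad a=\alpha,\qquad g(w,x)=w'x .
\]
The positions $w_t$ belong to a closed convex set $\cW\subset\R^k$ with $0\in\cW$, for example $\R^k$. Then $\sum_tg(w_{t-1},X_t)=W_T-W_T^\circ$.

Let $\eta_t\in\R^p$ be the shocks to the predictable variables. The information set $\cF_t$ is generated by $(X_s,\eta_s)_{1\le s\le t}$, and $E_t=E(\cdot\,|\cF_t)$. A \emph{one-period model} is a law $\lambda$ of a pair $(X,\eta)$. A \emph{market} is a process for which the conditional law $\lambda_t$ of $(X_{t+1},\eta_{t+1})$ given $\cF_t$ is a Borel function of $\eta_1,\dots,\eta_t$. This is no restriction, because $X_t$ may be included in $\eta_t$. The market is \emph{built from} a class $\cL$ of one-period models if all $\lambda_t$ belong to $\cL$.

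A strategy $w=(w_t)$ is any adapted process with values in $\cW$. We put
\begin{equation}\label{CE}
L_t(w)=E_t\exp\Big(-a\sum_{s=t+1}^Tg(w_{s-1},X_s)\Big),\qquad C(w)=-\frac1a\log L_0(w),
\end{equation}
where $L_t(w)\in(0,\infty]$. The number $C(w)$ is the excess certainty equivalent described above, and $C^*=\sup_wC(w)\ge0$.

For a one-period model we abbreviate $g_w=g(w,X)$ and define
\[
\ell(\lambda)=\min_{w\in\cW}E_\lambda e^{-ag_w}\in(0,1].
\]
Let $\hat w(\lambda)$ be a minimizer, chosen as a Borel function of $\lambda$, and let $\hat g=g_{\hat w(\lambda)}$. For the power utility such a choice exists, because the objective is lower semicontinuous in $(\lambda,w)$ and $\cW$ is compact (Bertsekas and Shreve (1978, Proposition 7.33)). For the exponential utility we consider only classes for which it exists. This includes the normal models below, where the minimizer is unique. The \emph{myopic strategy} is $w_t=\hat w(\lambda_t)$, and its certainty equivalent is $\hat C$. Finally, let
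\[
M_w(\eta)=E_\lambda(e^{-ag_w}\,|\,\eta),\qquad \hat M(\eta)=E_\lambda(e^{-a\hat g}\,|\,\eta).
\]

Theorem 1 shows that a guarantee over all horizons is a property of a single period.

\begin{theorem}
Let $0<\kappa<1$ and let $\cL$ be a class of one-period models. Consider the following statements.
\begin{itemize}
\item[(i)] $\hat C\ge\kappa C^*$ in every market built from $\cL$, for every $T$.
\item[(ii)] For all $\lambda\in\cL$ and all $w\in\cW$ with $M_w<\infty$ almost surely,
\[
E_\lambda\Big[\big(\hat M/M_w^{\kappa}\big)^{1/(1-\kappa)}\Big]\le1 .
\]
\item[(iii)] For all $\lambda\in\cL$, all $w\in\cW$ and all Borel functions $F:\R^p\to(0,1]$,
\begin{equation}\label{one}
E_\lambda\big[e^{-a\hat g}F(\eta)^\kappa\big]\le\Big(E_\lambda\big[e^{-ag_w}F(\eta)\big]\Big)^\kappa .
\end{equation}
\end{itemize}
Then (ii) implies (iii), and (iii) implies (i). If $\inf_{\lambda\in\cL}\ell(\lambda)=0$, the three statements are equivalent, and $\kappa C^*-\hat C$ is unbounded above over the markets built from $\cL$ whenever they fail.
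\end{theorem}

\begin{proof}
Assume (ii). If $M_w=\infty$ with positive probability, the right-hand side of (\ref{one}) is infinite. Otherwise we write $\hat MF^\kappa=(\hat M/M_w^\kappa)(M_wF)^\kappa$ and apply H\"older's inequality. This gives (iii).

Assume (iii), and let $\hat L_t$ be the quantity (\ref{CE}) for the myopic strategy. By backward induction it is a function of $\eta_1,\dots,\eta_t$ with values in $(0,1]$. We claim that $L_t(w)\ge\hat L_t^{1/\kappa}$ for every strategy $w$. At $t=T$ both sides equal one. Suppose that the claim holds at $t+1$. Given $\cF_t$, the portfolio $w_t$ is fixed and $F=\hat L_{t+1}^{1/\kappa}$ is a function of $\eta_{t+1}$. Hence (\ref{one}) yields
\[
L_t(w)\ge E_t\big[e^{-ag(w_t,X_{t+1})}\hat L_{t+1}^{1/\kappa}\big]
\ge\Big(E_t\big[e^{-ag(\hat w(\lambda_t),X_{t+1})}\hat L_{t+1}\big]\Big)^{1/\kappa}=\hat L_t^{1/\kappa}.
\]
At $t=0$ this is $\kappa C(w)\le\hat C$, so (i) holds.

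Now let $\inf\ell=0$ and suppose that (ii) fails for $\lambda$ and $w$. The functions $\hat M$ and $M_w$ are positive and finite almost surely. Therefore we can choose an integer $B$ such that
\[
c=E_\lambda\Big[\big(\hat M/M_w^{\kappa}\big)^{1/(1-\kappa)};\ \eta\in D\Big]>1,\qquad D=\{|\log\hat M|\le B,\ |\log M_w|\le B\}.
\]
Let the first $N$ periods be independent with law $\lambda$, and put
\[
\hat S=\sum_{t\le N}\log\hat M(\eta_t),\qquad S=\sum_{t\le N}\log M_w(\eta_t).
\]
We split the event $\{\eta_1,\dots,\eta_N\in D\}$ according to the integer parts $i$ of $\hat S$ and $j$ of $S$. There are at most $(2NB+1)^2$ cells. The integral of $\exp((\hat S-\kappa S)/(1-\kappa))$ over their union is $c^N$. Thus one cell $A$ satisfies
\[
P(A)\exp\Big(\frac{i+1-\kappa j}{1-\kappa}\Big)\ge\frac{c^N}{(2NB+1)^2}.
\]
Put $x=E[e^{\hat S};A]$ and $y=E[e^S;A]$. Since $x\ge P(A)e^i$ and $y\le P(A)e^{j+1}$, we get
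\begin{equation}\label{xy}
\frac{x}{y^\kappa}\ge e^{-2}\Big(\frac{c^N}{(2NB+1)^2}\Big)^{1-\kappa}\longrightarrow\infty\qquad(N\to\infty).
\end{equation}
We add one last period, so that $T=N+1$. On $A$ its model is $\lambda$. Outside $A$ we take, from a fixed sequence in $\cL$ along which $\ell\to0$, the first model with $\ell\,e^S\le y$. The myopic strategy then has
\[
e^{-a\hat C}=E\big[e^{\hat S}\ell(\lambda_N)\big]\ge\ell(\lambda)\,x .
\]
The strategy which holds $w$ for $N$ periods and is myopic in the last one shows that
\[
e^{-aC^*}\le E\big[e^S\ell(\lambda_N)\big]\le2y .
\]
Consequently, $a(\kappa C^*-\hat C)\ge\log\big(\ell(\lambda)x/(2y)^\kappa\big)$, which tends to infinity by (\ref{xy}).
\end{proof}

If $X$ and $\eta$ are independent, then $\hat M$ and $M_w$ are constants with $\hat M\le\min(1,M_w)$. In that case (ii) holds for every $\kappa<1$, and we recover the classical optimality of the myopic strategy.

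We next turn to the models that are used most often. Let $\eps\sim\mathcal N(0,I_k)$ and $\eta\sim\mathcal N(0,I_p)$ be jointly normal with $\Gamma=\operatorname{Cov}(\eps,\eta)$. The spectral norm $\|\Gamma\|$ is their largest canonical correlation. A one-period model is \emph{normal with correlation at most $\rho$} if $\|\Gamma\|\le\rho$ and, for a vector $\mu$ and a positive definite matrix $\Sigma$,
\[
\begin{aligned}
\log(1+X)&=\mu+\Sigma^{1/2}\eps&&\text{(power utility, componentwise)},\\
X&=\mu+\Sigma^{1/2}\eps&&\text{(exponential utility)}.
\end{aligned}
\]
A \emph{normal market} is built from such models. Its parameters $\mu_t,\Sigma_t,\Gamma_t$ may be any Borel functions of $\eta_1,\dots,\eta_t$, so nonlinear predictability and stochastic volatility are allowed. If lagged returns are themselves used as predictors, then $\rho=1$.

We need a reverse hypercontractive inequality for measures that are more log-concave than the normal one. For $\varphi=0$ it is due to Borell (1982), and the proof adapts the interpolation argument of Gross (1975). For a positive bounded $Z$ we write $\|Z\|_r=(EZ^r)^{1/r}$ if $r>0$, and $\|Z\|_0=\exp(E\log Z)$.

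\begin{lemma}
Let $\eps$ have a density proportional to $\exp(-|x|^2/2-\varphi(x))$, where $\varphi$ is smooth and convex. Given $\eps$, let $\eta\sim\mathcal N(\Gamma'\eps,I-\Gamma'\Gamma)$, where $\|\Gamma\|\le\rho$ and $0<\rho<1$. Let $0\le r<1$ and $\kappa=1-(1-r)\rho^2$. Then for every Borel function $F:\R^p\to(0,1]$,
\[
\big\|E(F(\eta)\,|\,\eps)\big\|_r\ge\|F(\eta)\|_\kappa .
\]
\end{lemma}

\begin{proof}
The case $r=0$ follows by letting $r\downarrow0$, so let $r>0$. By adding a constant to $F$ and letting it tend to zero, it suffices to consider a bounded $F$ that is bounded away from zero.

Let $\nu$ be the law of $\eps$, let $H_v$ denote convolution with $\mathcal N(0,vI)$, and let $\nu_v=\nu*\mathcal N(0,vI)$. We use two standard facts (Bakry et al.\ (2014, Chapter 5)). First, by the Bakry--\'Emery criterion $\nu$ satisfies the logarithmic Sobolev inequality $\Ent_\nu(h^2)\le2\int|\nabla h|^2d\nu$, where $\Ent(h)=Eh\log h-Eh\log Eh$. Second, such inequalities tensorize. Applied to $(x,y)\mapsto h(x+y)$ under $\nu\otimes\mathcal N(0,vI)$, they give
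\begin{equation}\label{lsi}
\Ent_{\nu_v}(h^2)\le2(1+v)\int|\nabla h|^2\,d\nu_v .
\end{equation}

Put $u=\rho^{-2}-1$. With independent standard normal vectors $\xi_1,\xi_2$ we may represent
\[
Z=\eps+\sqrt u\,\xi_1,\qquad\eta=\Gamma'Z+(I-\rho^{-2}\Gamma'\Gamma)^{1/2}\xi_2 .
\]
Let $f(z)=E(F(\eta)\,|\,Z=z)$, so that $E(F(\eta)\,|\,\eps)=H_uf(\eps)$. For $0\le v<u$ define
\[
f_v=H_{u-v}f,\qquad q=q(v)=1-\frac{1-r}{1+v},\qquad G(v)=\int f_v^{\,q}\,d\nu_v=\int H_v(f_v^{\,q})\,d\nu .
\]
The function $f_v$ is bounded away from zero and has bounded derivatives, locally uniformly in $v<u$. Hence we may differentiate under the integral. Put $J=\int f_v^{\,q-2}|\nabla f_v|^2d\nu_v$. From $\partial_vf_v=-\frac12\Delta f_v$ we obtain
\[
G'=\frac{q(q-1)}2J+q'\int f_v^{\,q}\log f_v\,d\nu_v .
\]
Together with (\ref{lsi}) for $h=f_v^{\,q/2}$, this leads to
\[
\frac{d}{dv}\,\frac{\log G}{q}=\frac1G\Big(\frac{q'}{q^2}\Ent_{\nu_v}(f_v^{\,q})-\frac{1-q}2J\Big)\le\frac{J}{2G}\big(q'(1+v)-(1-q)\big)=0 .
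\]
Since $q(0)=r$, it follows that $\|H_uf(\eps)\|_r\ge G(v)^{1/q(v)}$. As $q<1$, Jensen's inequality gives $G(v)\ge Ef(Z)^q\ge EF(\eta)^q$. It remains to let $v\uparrow u$, so that $q(v)\to\kappa$.
\end{proof}

Theorem 2 is the main result.

\begin{theorem}
For every horizon $T$ and all $k$, $p$ and $\cW$, it holds that $\hat C\ge\kappa C^*$ with
\begin{itemize}
\item[(a)] $\kappa=1/\gamma$ for the power utility in every market;
\item[(b)] $\kappa=1-(1-1/\gamma)\rho^2$ for the power utility in every normal market with correlation at most $\rho$;
\item[(c)] $\kappa=1-\rho^2$ for the exponential utility in every normal market with correlation at most $\rho$.
\end{itemize}
\end{theorem}

\begin{proof}
In (b) and (c) we may assume $0<\rho<1$. Indeed, $\rho=0$ follows by a limit, and $\rho=1$ reduces to (a) or to the bound $\hat C\ge0$.

We verify (\ref{one}). Fix $\lambda$, $w$ and $F$, and let $\hat E$ be the expectation under the law with density $e^{-a\hat g}/\ell(\lambda)$ with respect to $\lambda$. It is enough to show that
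\begin{equation}\label{goal}
\hat E\big[e^{-a(g_w-\hat g)}F\big]\ge(\hat EF^\kappa)^{1/\kappa}.
\end{equation}
For then $\ell=\ell(\lambda)\le1$ implies
\[
E_\lambda[e^{-ag_w}F]\ge\ell\,(\hat EF^\kappa)^{1/\kappa}\ge(\ell\,\hat EF^\kappa)^{1/\kappa}=\big(E_\lambda[e^{-a\hat g}F^\kappa]\big)^{1/\kappa}.
\]
The density depends on $X$ only, so it does not change the conditional law of $\eta$ given $X$. We put $\bar F=E_\lambda(F(\eta)\,|\,X)$. All norms below refer to $\hat E$.

Consider the power utility and let $Y=(1+w'X)/(1+\hat w'X)$. Because $\cW$ is convex and $\hat w$ is optimal, $\hat E(1-s+sY)^{-a}\ge1$ for $0<s<1$. For $s\le1/2$ the quotient $((1-s+sY)^{-a}-1)/s$ is at most $2^{a+1}$, and it decreases to $-a(Y-1)$ as $s\downarrow0$. Monotone convergence gives the first-order condition
\begin{equation}\label{foc}
\hat E\,\frac{1+w'X}{1+\hat w'X}\le1 .
\end{equation}
Since $a/\gamma=1-1/\gamma$, H\"older's inequality yields
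\[
\hat E\bar F^{1/\gamma}=\hat E\big[(Y^{-a}\bar F)^{1/\gamma}\,Y^{1-1/\gamma}\big]\le\big(\hat E[Y^{-a}\bar F]\big)^{1/\gamma}.
\]
Thus the left-hand side of (\ref{goal}) is at least $\|\bar F\|_{1/\gamma}$. By Jensen's inequality $\|\bar F\|_{1/\gamma}\ge\|F\|_{1/\gamma}$, which proves (a).

In a normal model $X$ and $\eps$ determine each other, and under $\hat E$ the vector $\eps$ has a density proportional to $\exp(-|x|^2/2-\varphi(x))$ with
\[
\varphi(x)=a\log\Big(1-\sum_i\hat w_i+\sum_i\hat w_i\,e^{(\mu+\Sigma^{1/2}x)_i}\Big).
\]
All coefficients under the logarithm are nonnegative, so $\varphi$ is smooth and convex. Lemma 1 with $r=1/\gamma$ gives $\|\bar F\|_{1/\gamma}\ge\|F\|_\kappa$, which proves (b).

For the exponential utility $\hat w$ maximizes $w'\mu-\frac\alpha2w'\Sigma w$ over $\cW$, and $\hat EX=\mu-\alpha\Sigma\hat w$. The first-order condition is therefore $(w-\hat w)'\hat EX\le0$. By Jensen's inequality the left-hand side of (\ref{goal}) is at least
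\[
\exp\big(-\alpha(w-\hat w)'\hat EX+\hat E\log\bar F\big)\ge\|\bar F\|_0 .
\]
Here $\varphi$ is affine, and Lemma 1 with $r=0$ proves (c).
\end{proof}

It is natural to expect a better guarantee for an investor who looks further ahead. A \emph{rule} assigns a strategy to every market. We say that it has \emph{look-ahead $m$} if its initial portfolio $w_0$ depends on the market only through $T$ and the law of $(X_t,\eta_t)_{t\le m}$. Nothing is required of the later portfolios. The myopic strategy and every rolling $m$-period optimization are examples.

\begin{theorem}
Let $k=1$, with $\cW=[0,1]$ for the power utility and $\cW=\R$ for the exponential utility. Let $0<\rho\le1$, and let $\kappa$ be the constant of Theorem 2(b) or 2(c), respectively. For every $m\ge1$, every rule with look-ahead $m$ and every $\kappa_1>\kappa$, there is a normal market with correlation $\rho$ in which the rule earns less than $\kappa_1C^*$. In this market the (log) return and $m$ predictable variables follow a VAR(1) process with constant coefficients.
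\end{theorem}

\begin{proof}
Let $(\eps_t,\eta_t)$ be independent standard normal pairs with correlation $-\rho$, and let $T=m+1$. For $h>0$ define $z_t\in\R^m$ by
\[
z_0=0,\qquad z_{t,1}=h+\eta_t,\qquad z_{t,j}=z_{t-1,j-1}\quad(2\le j\le m).
\]
For $\beta\ge0$ and $b>0$, the returns are
\[
X_t=\beta z_{t-1,m}+\eps_t\qquad\text{or}\qquad\log(1+X_t)=\beta z_{t-1,m}+b\eps_t-b^2/2
\]
for the exponential and the power utility, respectively. We have $z_{t,m}=0$ for $t<m$ and $z_{m,m}=h+\eta_1$. Hence the first $m$ returns have conditional mean zero, and the law of the first $m$ periods does not depend on $\beta$. Neither does the initial portfolio $w_0$ of the rule.

By Jensen's inequality, a one-period model with $EX=0$ has $Ee^{-ag_w}\ge1$, with strict inequality for $w\ne0$. If the rule chooses $w_0\ne0$, we take $\beta=0$. Then $C^*=0$, while the rule earns a negative amount.

Now let $w_0=0$, and write $\ell(\eta_1)$ for the value of $\ell$ in the last period. It is known at time 1, so trading in the periods $2,\dots,m$ cannot reduce the expected loss. Therefore the certainty equivalent $C$ of the rule and the optimal one satisfy
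\begin{equation}\label{two}
e^{-aC}\ge E\,\ell(\eta_1),\qquad e^{-aC^*}\le E\big[e^{-ag(w,X_1)}\ell(\eta_1)\big]\quad(w\in\cW).
\end{equation}
It remains to choose the parameters, independently of the rule, such that (\ref{two}) forces $C<\kappa_1C^*$.

For the exponential utility $\ell(\eta_1)=\exp(-\beta^2(h+\eta_1)^2/2)$. With $s=\beta^2/(1+\beta^2)$ and $\theta=\alpha w$ we get
\[
E\big[e^{-\theta\eps_1}\ell(\eta_1)\big]=(1+\beta^2)^{-1/2}\exp\Big(\frac{\theta^2}2-\frac s2(h+\rho\theta)^2\Big).
\]
The choices $\theta=0$ and $\theta=s\rho h/(1-s\rho^2)$ give
\[
2\alpha C\le\log(1+\beta^2)+sh^2,\qquad2\alpha C^*\ge\log(1+\beta^2)+\frac{sh^2}{1-s\rho^2}.
\]
The ratio of these bounds tends to $1-s\rho^2$ as $h\to\infty$, and this is smaller than $\kappa_1$ for large $\beta$.

For the power utility let $Q(x)=P(\eta_1>x)$. If $h+\eta_1\le0$, the last premium is not positive and $\ell(\eta_1)=1$. Otherwise $\ell(\eta_1)\le1$, and $\ell(\eta_1)\to0$ as $\beta\to\infty$. Thus $aC\le-\log Q(h)$. For $w=1$ the second bound in (\ref{two}) converges, as $\beta\to\infty$, to
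\[
E\big[e^{-ab\eps_1+ab^2/2};\ \eta_1\le-h\big]=e^{a\gamma b^2/2}\,Q(h+\rho ab).
\]
Take $b=\rho h/(\gamma\kappa)$. Then $h+\rho ab=h/\kappa$ and $a\gamma b^2=(1-\kappa)h^2/\kappa^2$. Since $Q(x)\le e^{-x^2/2}$ for $x\ge0$, we obtain
\[
\liminf_{\beta\to\infty}aC^*\ge\frac{h^2}{2\kappa}.
\]
As $-\log Q(h)\sim h^2/2$, it suffices to choose first $h$ and then $\beta$ large.
\end{proof}

The case $\rho=1$ shows that the constant in Theorem 2(a) is also the best possible. For the exponential utility it shows that, without a bound on the correlation, no fixed look-ahead guarantees any positive fraction.

Looking further ahead does not close the gap in the worst case, but repeating the one-period optimization does. For the power utility, let $w^{(0)}=0$ be the riskless strategy. Given $w^{(n)}$, put $L^{(n)}_t=L_t(w^{(n)})$ and let
\begin{equation}\label{pi}
w^{(n+1)}_t\quad\text{minimize}\quad E_t\big[(1+w'X_{t+1})^{-a}L^{(n)}_{t+1}\big]\quad\text{over }w\in\cW .
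\end{equation}
This is the myopic portfolio for the conditional law reweighted by $L^{(n)}_{t+1}$. In particular, $w^{(1)}$ is the myopic strategy. The scheme is the policy iteration of Howard and Matheson (1972). For controlled diffusions, exponential convergence of policy iteration was proved by Kerimkulov et al.\ (2020), with constants that depend on the horizon and the coefficients. Here the rate depends on the risk aversion alone.

\begin{theorem}
For the power utility, in every market and for every $T$ and $n\ge0$,
\[
C^*-C(w^{(n+1)})\le\Big(1-\frac1\gamma\Big)\big(C^*-C(w^{(n)})\big).
\]
Consequently, $C^*-C(w^{(n)})\le(1-1/\gamma)^nC^*$. In a normal market with correlation at most $\rho$, this bound may be multiplied by $\rho^2$ for $n\ge1$.
\end{theorem}

\begin{proof}
Let $\theta=1/\gamma$ and suppose that $L^{(n)}_t\le1$ for all $t$, which is true for $n=0$. For an arbitrary strategy $w$ we show by backward induction that
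\begin{equation}\label{interp}
L^{(n+1)}_t\le\big(L^{(n)}_t\big)^{1-\theta}L_t(w)^\theta .
\end{equation}
This is clear for $t=T$. Put $R=1+w_t'X_{t+1}$ and $R_+=1+(w^{(n+1)}_t)'X_{t+1}$, and note that
\[
R_+^{-a}=(R_+^{-\gamma}R)^{1-\theta}(R^{-a})^\theta .
\]
The induction hypothesis and H\"older's inequality give
\[
L^{(n+1)}_t\le E_t\Big[\big(R_+^{-\gamma}R\,L^{(n)}_{t+1}\big)^{1-\theta}\big(R^{-a}L_{t+1}(w)\big)^\theta\Big]
\le\Big(E_t\big[R_+^{-\gamma}R\,L^{(n)}_{t+1}\big]\Big)^{1-\theta}L_t(w)^\theta .
\]
We apply (\ref{foc}) to the reweighted law and then use the minimality in (\ref{pi}):
\[
E_t\big[R_+^{-\gamma}R\,L^{(n)}_{t+1}\big]\le E_t\big[R_+^{-a}L^{(n)}_{t+1}\big]\le L^{(n)}_t .
\]
This proves (\ref{interp}). The choice $w=w^{(n)}$ shows that $L^{(n+1)}_t\le1$, so the argument applies to every $n$. At $t=0$ we obtain
\[
C(w^{(n+1)})\ge(1-\theta)\,C(w^{(n)})+\theta\,C(w).
\]
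Taking the supremum over $w$ gives the first assertion. The others follow from $C(w^{(0)})=0$ and Theorem 2(b).
\end{proof}

An equivalent form of Theorem 4 is
\[
C^*-C(w^{(n+1)})\le(\gamma-1)\big(C(w^{(n+1)})-C(w^{(n)})\big).
\]
The last observed improvement thus bounds the distance to the unknown optimum.

The guarantees of Theorem 2 remain valid when the investor consumes. Let the wealth evolve as $W_{t+1}=(W_t-c_t)R_{f,t+1}(1+w_t'X_{t+1})$ with $0<c_t<W_t$. The recursive utility of Epstein and Zin (1989) is given by $V_T=W_T$ and
\[
V_t=A\Big(c_t,\big(E_tV_{t+1}^{1-\gamma}\big)^{1/(1-\gamma)}\Big),\qquad
A(c,v)=\big((1-\delta)c^{1-1/\psi}+\delta v^{1-1/\psi}\big)^{\psi/(\psi-1)} .
\]
Here $0<\delta<1$, and $A(c,v)=c^{1-\delta}v^\delta$ for $\psi=1$. The time-additive power utility corresponds to $\psi=1/\gamma$.

\begin{corollary}
Let $\gamma>1$ and $0<\psi\le1$. Let $V^*$, $\hat V$ and $V^\circ$ be the suprema of $V_0$ over the consumption plans when the portfolio is, respectively, chosen freely in $\cW$, myopic, and riskless. Under the assumptions of Theorem 2(a) or 2(b), and with the same $\kappa$,
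\[
\log(\hat V/V^\circ)\ge\kappa\log(V^*/V^\circ).
\]
\end{corollary}

\begin{proof}
As in Theorem 2 we may assume $\kappa<1$, and (\ref{one}) holds. Let
\[
\Theta(y)=\log\max_{0<c<1}A\big(c,(1-c)e^y\big).
\]
For $\psi<1$ this equals $(\psi-1)^{-1}\log\big((1-\delta)^\psi+\delta^\psi e^{(\psi-1)y}\big)$, and for $\psi=1$ it is $\delta y$ plus a constant. In both cases $\Theta$ is increasing and concave. Define $v_T=0$, $v_t=\Theta(\log R_{f,t+1}+v_{t+1})$ and
\[
\Theta_t(x)=\Theta(\log R_{f,t+1}+v_{t+1}+x)-v_t .
\]
Further, let $d_T=0$ and
\[
x_t=-\frac1a\log E_t\exp\big(-a\,g(\hat w(\lambda_t),X_{t+1})-a\,d_{t+1}\big),\qquad d_t=\Theta_t(x_t).
\]
Both $x_t$ and $d_t$ are nonnegative functions of $\eta_1,\dots,\eta_t$. Backward induction gives $V^\circ=W_0e^{v_0}$ and $\hat V=W_0e^{v_0+d_0}$.

We claim that every plan satisfies $V_t\le W_t\exp(v_t+d_t/\kappa)$. This holds at $T$. If it holds at $t+1$, then (\ref{one}) with $F=\exp(-a\,d_{t+1}/\kappa)$ bounds the continuation value by
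\[
\big(E_tV_{t+1}^{1-\gamma}\big)^{1/(1-\gamma)}\le(W_t-c_t)R_{f,t+1}\exp(v_{t+1}+x_t/\kappa).
\]
Hence $V_t\le W_t\exp(v_t+\Theta_t(x_t/\kappa))$. Because $\Theta_t$ is concave with $\Theta_t(0)=0$, we have $\Theta_t(x_t/\kappa)\le d_t/\kappa$. The claim at $t=0$ is the assertion.
\end{proof}

\section{Numerical Illustration}

Table 1 lists the constants of Theorem 2, rounded down. Its last column gives the number of rounds after which Theorem 4 guarantees $99\%$ of the optimal value in every market.

\begin{table}[h]
\centering
\begin{tabular}{l|ccccc|c}
 & $\rho=0.25$ & $\rho=0.5$ & $\rho=0.75$ & $\rho=0.95$ & $\rho=1$ & rounds\\ \hline
$\gamma=2$ & 0.968 & 0.875 & 0.718 & 0.548 & 0.500 & 7\\
$\gamma=5$ & 0.950 & 0.800 & 0.550 & 0.278 & 0.200 & 21\\
$\gamma=10$ & 0.943 & 0.775 & 0.493 & 0.187 & 0.100 & 44\\
exponential & 0.937 & 0.750 & 0.437 & 0.097 & 0 & --
\end{tabular}
\caption{Fraction of the optimal value guaranteed by the myopic strategy.}
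\end{table}

In a normal market with $\rho\le0.25$, myopia costs at most $6.25\%$ of the optimal value, however strong or persistent the predictability is. A large relative loss requires both a high correlation and a high risk aversion. This agrees with the large losses reported for the dividend yield, whose shocks have a correlation of the order of $-0.95$ with stock returns (see Campbell and Viceira (1999), Barberis (2000)).

We now return to the exponential utility in the model of Bodnar et al.\ (2012), with zero interest and a constant covariance matrix $\Sigma$. Without additional predictors, $X_{t+1}$ has conditional mean $\mu_t=\nu+\Phi X_t$. Let us run (\ref{pi}) with the loss $e^{-\alpha w'X_{t+1}}$. Weighted by the myopic loss, the next return has the law $\mathcal N(0,\Sigma)$ in every state. Hence $L^{(1)}_t$ is a deterministic multiple of $\exp(-\frac12\mu_t'\Sigma^{-1}\mu_t)$ for $t<T$. The second round gives
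\[
\alpha w^{(2)}_t=\Sigma^{-1}\mu_t-\Phi'\Sigma^{-1}\nu,\qquad t\le T-2,
\]
which is the solution in their Corollary 1. Its two terms are thus the contributions of the first two rounds.

With additional predictors, the proof of their Theorem 1 (in the 2012 version) solves $k+p$ linear equations with $k$ weights, which is impossible in general. For example, let $k=p=1$ and $T=2$. Let the pairs of return and predictor be independent over time and normal, with mean $(\mu,0)$, unit variances and correlation $\rho$, where $\mu\neq0$ and $0<\rho<1$. The predictor is then useless and the optimal position is $\mu/\alpha$, whereas their formula gives $\mu/(\alpha(1-\rho^2))$. For VAR models with predictors, Theorem 2(c) and Theorem 3 describe what a short look-ahead can guarantee.

\section{Summary}

Myopic portfolios are rarely optimal under return predictability, and their cost has mostly been studied in particular models. We have found the worst case of this cost in discrete time with a deterministic interest rate. For a power utility with $\gamma>1$, without short sales or borrowing, the myopic strategy always earns the fraction $1/\gamma$ of the optimal excess log certainty equivalent. In normal markets with correlation at most $\rho$ it earns the fraction $1-(1-1/\gamma)\rho^2$, and the corresponding constant for the exponential utility is $1-\rho^2$. No rule with a fixed look-ahead guarantees more. For other distributions of the shocks, Theorem 1 reduces the question to one period. For the power utility the guarantees persist under consumption with $\psi\le1$, and policy iteration closes the remaining gap at a geometric rate that does not depend on the horizon.

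Several questions are left open. Theorem 4 counts rounds and does not bound the cost of the conditional expectations within a round. Its factor is the best possible for the first round, but we do not claim this for the later ones. Stochastic interest rates, transaction costs and the case $\gamma<1$ are not covered by our results.

\end{document}
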